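# Election Manipulation on Social Networks without Dominant Cascades: A Tight Trade-off between Budget and Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study election control by seeding in the model of Castiglioni, Ferraioli, Gatti and Landriani, where a manipulator buys positive and negative news articles about the candidates and the articles spread by independent cascade. With three candidates and voters who cannot be convinced, the problem admits no multiplicative approximation unless P = NP. This has been read as a protection for elections. We determine how much of the protection remains when the manipulator can overspend.

Our main result concerns networks of $n$ voters *without dominant cascades*. These include all networks in which every node has expected influence $o(\sqrt n)$, and all deterministic networks in which every node has influence $o(n)$. For any number of candidates and any preferences, a randomized algorithm with budget $\alpha B$ comes within $2n/\alpha+o(n)$ votes of the best margin of victory achievable with budget $B$. Its running time is polynomial in the instance size and the budget. For every fixed $\alpha\ge1$, the coefficient $2/\alpha$ is optimal unless NP = RP, even with two candidates.

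Some assumption on the network is necessary: if one node reaches a constant fraction of the voters, even a budget factor $n^{1-\gamma}$ does not help, for any fixed $\gamma>0$. On deterministic networks with a fixed number of candidates, a budget factor $O(\log B\log n)$ reduces the loss to the order of one cascade, which is also optimal.

## 1. Introduction

Political campaigns can pay users of a social network to circulate news, true or false, about any candidate. A central question in the study of election control through social influence is whether computational complexity prevents such a campaign from being planned well.

Complexity is a useful barrier only if a wealthy attacker cannot buy her way past it. Suppose that some campaign of cost $B$ wins the election comfortably. Can a winning campaign of cost $100B$ be found efficiently? The answer is not obvious, because additional articles can harm the manipulator.

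**Example 1.** The manipulator's candidate $c_0$ has 40% of the votes, $c_1$ has 45%, and $c_2$ has 15%. Nobody can be persuaded to join $c_0$, but supporters of $c_1$ can be moved to $c_2$. Then $c_0$ wins exactly when the fraction of the electorate that moves is strictly between 5% and 25%. With more candidates, many such flows must be balanced at once, and articles meant for one group of voters also reach the others.

### 1.1. Main Related Works

Wilder and Vorobeychik [2] give constant-factor approximations for the increase in the margin of victory when all seeds send the same message about one candidate. Corò *et al.* [3] treat scoring rules. Both works rely on the submodularity of influence [8].

Castiglioni *et al.* [1] allow each seed to send any number of positive and negative articles about any candidates. Let $\delta$ be the number of articles needed to bring the most reluctant voter to $c_0$. For $\delta\le B$ they give an approximation whose ratio is at most of order $1/\delta$. For $\delta>B$ and three candidates they show that no positive ratio is achievable unless P = NP. They ask whether this hardness comes only from knife-edge instances, and they give evidence to the contrary by showing that greedy algorithms fail on elementary graphs.

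In later work, Auletta *et al.* [4] consider single-peaked voters and obtain a guarantee that degrades with the number of votes a campaign gives to the opponents. Haddadan *et al.* [5] study fixed influencers under linear opinion dynamics. We know of no positive result for the regime $\delta>B$ of [1] with three or more candidates. Extra resources are known to overcome hardness in some settings without a network, such as coalitional manipulation [6] and shift bribery [7].

### 1.2. Original Contributions

#### 1.2.1. Model and Motivation

We keep the model of [1] and compare an efficient manipulator who has budget $\alpha B$ with a computationally unbounded one who has budget $B$. The *loss* is the difference between their expected margins of victory.

Our bounds depend on the largest expected influence $\sigma$ of a node and on a parameter $\eta$ defined in Section 2. It satisfies $\eta\le2\sigma^2/n$ in general, and $\eta=\sigma/n$ on deterministic networks. A family of networks has *no dominant cascades* if $\eta\to0$.

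#### 1.2.2. Complexity Results

Table 1 summarizes the results. None of the algorithmic guarantees depends on $\delta$.

| Network | Candidates | Budget | Guarantee | Hardness |
|---|---|---|---|---|
| $\eta\to0$ | any number | $\alpha B$, $\alpha$ fixed | loss $2n/\alpha+o(n)$ (Thm 3) | $2/\alpha$ is optimal (Thm 2) |
| deterministic | fixed number | $O(B\log B\log n)$ | loss $O(\sigma)$ (Thm 4) | loss $\Omega(\sigma)$ with three candidates (Thm 1) |
| deterministic | fixed number | $B$ | ratio $\Omega(1/\log B)$, minus $O(\sigma)$ votes (Thm 4) | no constant ratio (Thm 2) |

*Table 1: Main results. Theorem 4 also holds on stochastic networks, with an additional error term.*

Reluctant voters therefore do not protect an election by themselves. Without dominant cascades, a constant factor in the budget suffices to win any election that can be won by a constant fraction of the votes. The algorithm extends to positional scoring rules. A variant that uses polls works on every network, provided that one more pair of articles would swing few voters.

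The main algorithm separates the choice of seeds from the choice of messages. Seeds are drawn from a distribution that depends only on the network. Half of the budget promotes $c_0$, and the other half repeatedly attacks the opponent who currently leads. The key step, Lemma 3, treats the number of attacks on each candidate as a price. It shows that these prices bound the value of every competing campaign.

Several ingredients come from elsewhere. The seed distribution is the Nash rule of fair portioning [10, 11], applied to reverse reachable sets [9]; a discrete counterpart appears in [12]. The attack schedule is an ascending auction in the spirit of [13]. Theorem 4 uses the greedy rule for budgeted coverage [17]. The proof of Theorem 2 combines random label sets as in [14], separated scales as in [15], and tuples of vertices as in fortification [16].

### 1.3. Structure of the Paper

Section 2 presents the model. Section 3 treats constant budget factors, and Section 4 treats small margins. Section 5 discusses variants of the model, and Section 6 concludes. Three technical lemmas are proved in Appendix A.

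## 2. Model and Problem Statement

The candidates are $C=\{c_0,\dots,c_\ell\}$, and $O=C\setminus\{c_0\}$ is the set of opponents. The voters are the $n$ nodes of a directed graph $G=(V,E,p)$. Voter $v$ has an injective score function $\pi_v:C\to\mathbb N$, written $\langle\pi_v(c_0),\dots,\pi_v(c_\ell)\rangle$.

A *campaign* $M$ assigns a message $m_s\in\mathbb Z^C$ to each node $s$, and $s$ is a *seed* if $m_s\neq0$. The entry $m_s(c)$ is the signed number of articles that $s$ sends about $c$. The cost of the campaign is $|M|=\sum_s\|m_s\|_1$.

### 2.1. Diffusion Model

The *live graph* $H$ contains each edge $e$ independently with probability $p(e)$. Let $R_v$ be the set of nodes that reach $v$ in $H$, including $v$ itself. Voter $v$ receives the messages of the nodes in $R_v$. We write $R$ for the random set $R_v$ with $v$ uniform in $V$.

Let $\sigma_s=n\Pr[s\in R]$ be the expected influence of $s$, and let $\sigma=\max_s\sigma_s\ge1$. A node is *uncertain* if it has an incoming edge whose probability is neither 0 nor 1. The network is *deterministic* if no node is uncertain. For independent copies $R,R'$, define
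$$\kappa=\Pr[R\cap R'\text{ contains an uncertain node}],\qquad \eta=\frac{\sigma}{n}+\kappa .$$
A union bound gives $\kappa\le\sum_s\sigma_s^2/n^2\le\sigma^2/n$. On deterministic networks $\kappa=0$.

### 2.2. Preference Revision

Following [1], let $\bar\pi_v=(1-\epsilon_0)\pi_v$, where $\epsilon_0=1/(1+\max_{v,c}\pi_v(c))$. Voter $v$ votes for the unique maximizer of
$$\bar\pi_v(c)+\sum_{s\in R_v}m_s(c).$$
Thus a score deficit of $r\ge1$ is overcome exactly when the net advantage in articles is at least $r$.

Let $X(M,H)\in\mathbb N^C$ be the vector of vote totals, and let $f(M)=\mathbb E_HX(M,H)$. For $z\in\mathbb R^C$, put $\operatorname{mar}(z)=z_{c_0}-\max_{c\in O}z_c$. The *margin of victory* is $\mathsf{MoV}(M,H)=\operatorname{mar}(X(M,H))$. Its value for the empty campaign is denoted by $\mathsf{MoV}_0$.

The function $\operatorname{mar}$ is concave and $\sqrt2$-Lipschitz in the Euclidean norm. Every random vector $X$ satisfies
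$$\operatorname{mar}(\mathbb EX)-\big(\mathbb E\|X-\mathbb EX\|^2\big)^{1/2}\le\mathbb E\operatorname{mar}(X)\le\operatorname{mar}(\mathbb EX).\tag{1}$$
The first inequality holds because $\max_{c\in O}X_c\le\max_{c\in O}\mathbb EX_c+\|X-\mathbb EX\|$. The following lemma is proved in Appendix A.

**Lemma 1.** *Every campaign $M$ satisfies $\mathbb E_H\|X(M,H)-f(M)\|^2\le\kappa n^2$.*

### 2.3. Election Control Problem

**Definition 1** (Election-Control-by-Seeding, ECS [1]). Given $(C,G,\{\pi_v\})$ and an integer $B\ge1$, find a campaign $M$ with $|M|\le B$ that maximizes $\mathbb E_H\mathsf{MoV}(M,H)-\mathsf{MoV}_0$.

We write $\mathrm{OPT}(B)=\max_{|M|\le B}\mathbb E_H\mathsf{MoV}(M,H)$, and $M^*$ denotes a campaign attaining it. *Polynomial time* means polynomial in the instance size and in the number of articles the algorithm may buy. All our hardness results use polynomially bounded budgets.

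Our algorithms estimate means of polynomially bounded random variables by sampling. By Hoeffding's inequality, polynomially many samples make all the estimates accurate with probability at least $1-1/(2n)$. A failure then costs at most one vote in expectation, so the proofs assume that the estimates are accurate.

## 3. Seeding Complexity with a Constant Budget Factor

### 3.1. Inapproximability Results

We first show that large cascades cause a hardness that extra budget does not remove. We reduce from the following problem, which is NP-hard for some constant $\theta\in(0,1)$, already on graphs of bounded degree [18, 19].

**Definition 2** (Gap-Vertex-Cover). Given a graph $(U,E_0)$ with $g=|U|+|E_0|$ and an integer $h\le g$, decide whether its minimum vertex cover has size at most $h-\theta g$ or at least $h+\theta g$.

**Theorem 1.** *There is a constant $\beta_0>0$ such that, for every fixed $\gamma>0$, it is NP-hard to distinguish*
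$$\mathrm{OPT}(\sigma^\gamma)\ge\beta_0\sigma\qquad\text{from}\qquad\mathrm{OPT}(\beta_0\sigma)\le-\beta_0\sigma .$$
*This holds with three candidates, on deterministic networks with $\sigma\ge n/4$.*

*Proof.* Let $N=\lceil\max\{(2g)^{1/\gamma},6/\theta\}\rceil$. Create an *influencer* $s_u$ for each $u\in U$, and one more influencer $s_\infty$. Add the following voters, none of whom has outgoing edges:

- for each edge $uw\in E_0$, a group of $N$ voters with edges from $s_u$ and $s_w$;
- for each $u\in U$, a group of $N$ voters with edges from all influencers except $s_u$;
- a *block* of $2gN$ voters with edges from all influencers;
- $gN$ isolated voters loyal to $c_2$, and $(2g+h)N$ isolated voters loyal to $c_0$.

All edges have probability one. We have $6gN\le n\le8gN$ and $\sigma\ge2gN\ge n/4$.

Let $K=2n$. The edge groups and the block have scores $\langle0,K+1,K\rangle$, and the vertex groups have $\langle0,K,K+1\rangle$. Voters loyal to $c_2$ have $\langle0,1,K\rangle$. Influencers and voters loyal to $c_0$ have $\langle K,0,1\rangle$. Under any campaign of cost at most $n$, loyal voters keep their votes and $c_0$ receives exactly $(2g+h)N+|U|+1$ votes.

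For $u\in U\cup\{\infty\}$, let $z_u=m_{s_u}(c_2)-m_{s_u}(c_1)$, and let $Z$ be the sum of these numbers. If only influencers are seeds, then:

- the block votes for $c_1$ if and only if $Z\le0$;
- the group of $uw$ votes for $c_1$ if and only if $z_u+z_w\le0$;
- the group of $u$ votes for $c_1$ if and only if $z_u\ge Z+1$.

Otherwise they vote for $c_2$.

**(Yes.)** Let $S$ be a cover of size at most $h-\theta g$. Set $z_u=1$ on $S$, $z_u=0$ on $U\setminus S$, and $z_\infty=-|S|$. This costs at most $2g\le\sigma^\gamma$. Candidate $c_1$ receives $(2g+|S|)N$ votes and $c_2$ at most $2gN$. The margin is at least $\theta gN\ge\theta n/8$.

**(No.)** Take a campaign of cost at most $\theta n/32$. Delete the articles not sent by influencers, which changes at most $\theta n/32$ votes.

If $Z\ge1$, then $c_2$ has at least $3gN\ge(2g+h+\theta g)N$ votes. Suppose instead that $Z\le0$. Then $c_1$ receives the block, the group of every vertex with $z_u\ge1$, and the group of every edge with no such endpoint. These vertices, together with one endpoint of each of these edges, form a vertex cover. Hence $c_1$ has at least $(2g+h+\theta g)N$ votes.

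In both cases the original margin is at most $g+1-\theta gN+\theta n/32\le-\theta n/32$. The theorem follows with $\beta_0=\theta/32$. ∎

Adding equally many isolated loyal voters to each candidate changes neither $\sigma$ nor these margins. A loss of $\Omega(\sigma)$ is therefore unavoidable also when $\sigma$ is a small power of $n$.

We next show that a budget factor $\alpha$ leaves a loss of $2n/\alpha$ even without dominant cascades.

**Definition 3** (Gap-Label-Cover). The input is a biregular bipartite graph $(U,W,E_0)$ with a map $\phi_e:\Sigma\to\Gamma$ on each edge. A labeling of $U$ by $\Sigma$ and of $W$ by $\Gamma$ *satisfies* $e=(u,w)$ if $\phi_e$ maps the label of $u$ to the label of $w$. Decide whether some labeling satisfies all edges, or every labeling satisfies at most a $\zeta$ fraction of them.

For every $\zeta>0$ there are finite alphabets for which this problem is NP-hard [14, 19, 20]. By taking disjoint copies, we may assume that $|U|$ is large.

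**Theorem 2.** *Fix $\alpha\ge1$ and $\gamma>0$. It is NP-hard to distinguish*
$$\mathrm{OPT}(B)\ge\mathsf{MoV}_0+(2/\alpha-\gamma)n\qquad\text{from}\qquad\mathrm{OPT}(\alpha B)\le\mathsf{MoV}_0+\gamma n .$$
*This holds with two candidates, on a family of deterministic networks with $\sigma/n\to0$.*

*Proof.* Assume $\gamma<1$. Choose a positive rational $\omega$ with $1/\alpha-\gamma/4\le\omega<1/\alpha$, and put $\beta=(1-\alpha\omega)/2$. The integers $\Theta,L,D\ge2$ and the soundness $\zeta$ are constants fixed at the end. Let $d_i=\Theta^{2i}$ for $i\in[L]$, and let $\Lambda=d_L$.

Create an *influencer* with scores $\langle1,0\rangle$ for each pair $(t,\lambda)\in U^D\times\Sigma^D$. Set $B=|U|^D$.

A *probe* of $w\in W$ consists of a uniform edge $e=(u,w)$ at $w$, a uniform position $j\in[D]$, and a uniform tuple $t\in U^D$ with $t_j=u$. If $w$ is uniform, then so is $t$. A random *follower* is described by:

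- a uniform level $i\in[L]$ and a uniform $w\in W$;
- a set $Q\subseteq\Gamma$ containing each label independently with probability $\omega$;
- independent probes $(e_h,j_h,t_h)$ of $w$, for $h\in[d_i]$.

She has scores $\langle0,d_i\rangle$. She has an edge of probability one from $(t_h,\lambda)$ whenever $\phi_{e_h}(\lambda_{j_h})\in Q$.

The probabilities in this description have a common denominator of polynomial size. We can therefore create polynomially many followers so that a uniformly chosen one has exactly this distribution. Replicate them until $\alpha B$ plus the number of influencers is at most $\gamma n/8$. A node reaches at most $1+\Lambda n/|U|^D$ voters, so $\sigma/n\to0$.

**(Yes.)** Take a labeling that satisfies all edges. For each tuple $t$, send one positive article on $c_0$ from $(t,\lambda)$, where $\lambda$ lists the labels of $t$. A follower switches to $c_0$ if the label of $w$ lies in $Q$ and her tuples $t_h$ are distinct. This has probability at least $\omega-\Lambda^2/|U|$. For large $|U|$, the margin increases by at least
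$$2(\omega-\Lambda^2/|U|)(1-\gamma/8)n\ge(2/\alpha-\gamma)n .$$

**(No.)** Take a campaign of cost at most $\alpha B$. Put $y(t,\lambda)=\|m_{(t,\lambda)}\|_1$ and $y(t)=\sum_\lambda y(t,\lambda)$, so that $\mathbb E_ty(t)\le\alpha$. A follower who is not a seed can switch only if $\sum_hZ_h\ge d_i$, where
$$Z_h=\sum_{\lambda:\ \phi_{e_h}(\lambda_{j_h})\in Q}y(t_h,\lambda).$$

At level $i$, call $t$ *light* if $y(t)\le d_i/\Theta$, *heavy* if $y(t)>\Theta d_i$, and *medium* otherwise. By Markov's inequality and a union bound, a follower has a heavy tuple with probability at most $\alpha/\Theta$.

A follower of level $i$ has a medium tuple with probability at most $\Theta\,\mathbb E_t\big[y(t)\mathbf 1[t\text{ is medium}]\big]$. Each tuple is medium at no more than one level. Averaged over the levels, this probability is therefore at most $\alpha\Theta/L$.

It remains to consider followers whose tuples are all light. Fix $i$ and replace $y$ by zero on the other tuples, so that $y(t)\le d_i/\Theta\le\Lambda$ everywhere. Define
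$$r_u(a)=\mathop{\mathbb E}_{j,\ t:\,t_j=u}\ \sum_{\lambda:\,\lambda_j=a}y(t,\lambda),\qquad r_w(b)=\mathop{\mathbb E}_{e=(u,w)}\ \sum_{a:\,\phi_e(a)=b}r_u(a).$$
Let $r_u$ and $r_w$ denote the sums over all labels; both are at most $\Lambda$. Given $w$ and $Q$, the variables $Z_h$ are independent, lie in $[0,d_i/\Theta]$, and have mean $r_w(Q)=\sum_{b\in Q}r_w(b)$. We bound the variance of $r_w(Q)$ in two steps.

First, $r_u=\frac1D\sum_jy_j(u)$, where $y_j(u)=\mathbb E[y(t)\mid t_j=u]$. The functions $y_j(t_j)-\mathbb Ey$ are projections of $y-\mathbb Ey$ on mutually orthogonal subspaces, so $\sum_j\operatorname{Var}y_j\le\Lambda^2$. Convexity gives $\operatorname{Var}_ur_u\le\Lambda^2/D$. Since $r_w$ is the conditional mean of $r_u$ along a uniform edge, also $\operatorname{Var}_wr_w\le\Lambda^2/D$.

Second, give each $w$ a label maximizing $r_w(b)$. Give each $u$ a random label that equals $a$ with probability at least $r_u(a)/\Lambda$. In expectation this satisfies at least a fraction $\mathbb E_w\max_br_w(b)/\Lambda$ of the edges. Hence
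$$\mathbb E_w\sum_br_w(b)^2\le\Lambda\,\mathbb E_w\max_br_w(b)\le\Lambda^2\zeta .$$

By the law of total variance, $\operatorname{Var}r_w(Q)\le\Lambda^2(1/D+\zeta)$. The mean of $r_w(Q)$ is at most $\omega\alpha=1-2\beta$. By Chebyshev's inequality, $r_w(Q)>1-\beta$ with probability at most $\Lambda^2(1/D+\zeta)/\beta^2$.

When $r_w(Q)\le1-\beta$, the sum $\sum_hZ_h$ has mean at most $(1-\beta)d_i$ and variance at most $d_i^2/\Theta$. It then reaches $d_i$ with probability at most $1/(\Theta\beta^2)$.

Altogether, the fraction of followers who switch without being seeds is at most
$$\frac\alpha\Theta+\frac1{\Theta\beta^2}+\frac{\alpha\Theta}L+\frac{\Lambda^2(1/D+\zeta)}{\beta^2}.$$
Choose $\Theta$, then $L$, and then $D$ and $\zeta$, so that this is at most $\gamma/4$. At most $\gamma n/8$ followers are seeds, so the margin increases by less than $\gamma n$. ∎

On a deterministic network the margin of a campaign can be computed exactly. Hence, unless NP = RP, no randomized polynomial-time algorithm with budget $\alpha B$ guarantees an expected loss of at most $(2/\alpha-3\gamma)n$ on these instances.

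### 3.2. Approximation Results

Our main result matches Theorem 2 for any number of candidates.

**Theorem 3.** *There is a randomized polynomial-time algorithm that, given an ECS instance and $\alpha\ge1$, returns a campaign $M$ with $|M|\le\alpha B$ such that*
$$\mathbb E\left[\Big(\mathrm{OPT}(B)-\frac{2n}\alpha-\mathsf{MoV}(M,H)\Big)^+\right]=O(n\sqrt\eta).$$
*The hidden constant is absolute. In particular, $\mathbb E\,\mathsf{MoV}(M,H)\ge\mathrm{OPT}(B)-2n/\alpha-O(n\sqrt\eta)$.*

For $x\in\mathbb R^V$, write $x(A)=\sum_{s\in A}x_s$. We draw seeds from a distribution that approximately maximizes $\mathbb E\ln x(R)$. The next lemma, proved in Appendix A, is its first-order optimality condition.

**Lemma 2.** *From the network alone, one can compute in randomized polynomial time a distribution $x$ on $V$, with full support, such that*
$$\mathbb E\left[\frac{\mathbf 1[s\in R]}{x(R)}\right]\le1+\frac1n\qquad\text{for every }s\in V.$$

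Let $a_v=x(R_v)$ be the probability, given $H$, that a seed drawn from $x$ reaches $v$. Let $b_v=\sum_{s\in R_v}\|m_s^*\|_1$ be the number of articles that $v$ receives under $M^*$. Multiplying the inequality of Lemma 2 by $n\|m^*_s\|_1$ and summing over $s$ gives
$$\mathbb E_H\sum_v\frac{b_v}{a_v}\le(n+1)B.\tag{2}$$

Put $k=\lceil\alpha B/2\rceil$, and let $(s_i)_{i\in\mathbb Z}$ be independent draws from $x$. For a *price vector* $q\in\mathbb N^O$, define a random campaign $M(q)$ as follows:

- each $s_i$ with $-k<i\le0$ sends one positive article on $c_0$;
- for each $c\in O$, each $s_i$ with $0<i\le q_c$ sends one negative article on $c$.

All opponents are attacked along the same sequence of seeds. Let $F(q)=\mathbb E\,X(M(q),H)$, where the expectation is over both the seeds and $H$.

**Algorithm 1.**

1. Compute $x$, and set $q^0=0$.
2. For $t=0,\dots,k$, estimate every coordinate of $F(q^t)$ within $1/2$. Let $c^t$ be the opponent with the largest estimate. If $t<k$, obtain $q^{t+1}$ from $q^t$ by increasing the price of $c^t$ by one.
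3. Let $\tau$ be a time $t$ at which the estimate for $c^t$ is smallest.
4. Return a fresh sample of $M(q^\tau)$, deleting up to two articles if its cost exceeds $\alpha B$.

The output is feasible because $|M(q^\tau)|\le2k<\alpha B+2$. Write $\Delta=(n+1)B/k$, so that $\Delta\le2n/\alpha+2$.

**Lemma 3.** *Every price vector with $\sum_{c\in O}q_c\le k$ satisfies*
$$F_{c_0}(q)-\frac1k\sum_{c\in O}q_cF_c(q)\ \ge\ \mathrm{OPT}(B)-\Delta .$$

*Proof.* Extend $q$ by setting $q_{c_0}=-k$. Fix $H$ and a voter $v$. Call an index $i$ a *hit* if $s_i\in R_v$, and let $\mathrm{hit}(I)$ be the number of hits in an interval $I$. Up to a term common to all candidates, her revised score for any $c\in C$ under $M(q)$ is
$$\bar\pi_v(c)-\mathrm{hit}\big((-k,q_c]\big).$$

Let $c$ be her vote under $M(q)$ and $d$ her vote under $M^*$. Let $\mu=\sum_{s\in R_v}m^*_s$. If $q_c>q_d$, comparing $c$ with $d$ under each of the two campaigns gives
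$$\mathrm{hit}\big((q_d,q_c]\big)<\bar\pi_v(c)-\bar\pi_v(d)<\mu(d)-\mu(c)\le b_v.\tag{3}$$

Let $W$ be the least integer $w\ge0$ such that $(q_d,q_d+w]$ contains $b_v$ hits. By (3), $q_c-q_d\le W$. This inequality is trivial when $q_c\le q_d$.

The candidate $d$ is determined by $H$, and given $H$ the indices are hits independently with probability $a_v$. Therefore
$$\mathbb E[q_c-q_d\mid H]\le\mathbb E[W\mid H]=b_v/a_v .$$
Summing over the voters and using (2), we obtain
$$\sum_{c\in C}q_c\big(F_c(q)-f_c(M^*)\big)\le(n+1)B.\tag{4}$$

Divide by $k$ and recall that $q_{c_0}=-k$. The left side of the claim is then at least
$$f_{c_0}(M^*)-\frac1k\sum_{c\in O}q_cf_c(M^*)-\Delta\ \ge\ \operatorname{mar}(f(M^*))-\Delta .$$
Finally, $\operatorname{mar}(f(M^*))\ge\mathrm{OPT}(B)$ by (1). ∎

Lemma 3 compares $c_0$ with a weighted average of the opponents. The algorithm puts weight only on opponents who are nearly leading, which turns this into a bound on the margin.

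**Lemma 4.** $\operatorname{mar}(F(q^\tau))\ge\mathrm{OPT}(B)-\Delta-2\sigma-\sqrt{2\sigma n}$.

*Proof.* Increasing $q_c$ by one adds one negative article on $c$. Only voters reached by this article can change their vote, and only by leaving $c$. So $F_c$ decreases by at most $\sigma$, and no other coordinate decreases.

Let $T=\max_{c\in O}F_c(q^\tau)$. By the choice of $\tau$ and the accuracy of the estimates, $F_{c^t}(q^t)\ge T-1$ for all $t$. Let $A=\{c\in O:q^k_c>0\}$. Considering the last attack on each member of $A$, we get
$$F_c(q^k)\ge T-1-\sigma\ge T-2\sigma\qquad\text{for all }c\in A.\tag{5}$$

If $T\le2\sigma+\sqrt{2\sigma n}$, we are done, since Lemma 3 gives $F_{c_0}(q^\tau)\ge\mathrm{OPT}(B)-\Delta$.

Otherwise, (5) implies $|A|\le n/\sqrt{2\sigma n}$. The opponents' prices in $q^k$ sum to $k$, so Lemma 3 and (5) give
$$F_{c_0}(q^k)-T\ge\mathrm{OPT}(B)-\Delta-2\sigma .$$
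Between times $\tau$ and $k$, each opponent in $A$ loses at most $2\sigma$ expected votes, by (5). The other opponents lose none. Hence
$$F_{c_0}(q^k)-F_{c_0}(q^\tau)\le2\sigma|A|\le\sqrt{2\sigma n},$$
and the claim follows. ∎

It remains to control the noise caused by drawing the seeds. The proof of the next lemma is in Appendix A.

**Lemma 5.** *For every $q$, we have $\mathbb E\|f(M(q))-F(q)\|^2\le2\sigma n$, where the expectation is over the seeds.*

*Proof of Theorem 3.* Fix $x$ and $q^\tau$. Let $X=X(M(q^\tau),H)$ be the vote totals before any article is deleted. By Lemmas 1 and 5 and the law of total variance,
$$\mathbb E\|X-F(q^\tau)\|^2\le\kappa n^2+2\sigma n\le2\eta n^2 .$$
Hence $\mathbb E|\operatorname{mar}(X)-\operatorname{mar}(F(q^\tau))|\le2n\sqrt\eta$. Deleting two articles changes the margin by at most $4\sigma$ in expected absolute value. The theorem now follows from Lemma 4, from $\Delta\le2n/\alpha+2$, and from $1\le\sigma\le\sqrt{\sigma n}\le n\sqrt\eta$. ∎

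The theorem also gives a guarantee on the probability of victory.

**Corollary 1.** *Fix $\varepsilon,\rho>0$ and $\alpha>2/\varepsilon$. Suppose that some campaign of cost at most $B$ gives $c_0$ a lead of at least $\varepsilon n$ with probability at least $\rho$. Then Algorithm 1 makes $c_0$ win with probability $1-O(\sqrt\eta)$.*

*Proof.* By Lemma 1 and Chebyshev's inequality, that campaign has $\operatorname{mar}(f)\ge\varepsilon n-2n\sqrt{\kappa/\rho}$. By (1), $\mathrm{OPT}(B)\ge\varepsilon n-O(n\sqrt\eta)$. Apply Markov's inequality to the bound of Theorem 3. ∎

## 4. Seeding Complexity with Small Margins

Theorem 3 says little when the best campaign moves only a small fraction of the electorate. For a fixed number of candidates, we can remove the term $2n/\alpha$.

**Theorem 4.** *Fix the number of candidates. In randomized polynomial time one can compute:*

*(a) a campaign of cost $O(B\log(2B)\log(2n))$ with*
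$$\mathbb E\,\mathsf{MoV}\ge\mathrm{OPT}(B)-O(\sigma)-n\sqrt\kappa;$$

*(b) a campaign of cost at most $B$ with*
$$\mathbb E\,\mathsf{MoV}-\mathsf{MoV}_0\ge\Omega\Big(\frac1{\log(2B)}\Big)\big(\mathrm{OPT}(B)-\mathsf{MoV}_0\big)-O(\sigma)-n\sqrt\kappa .$$

The inapproximability result of [1] uses deterministic networks, where $\kappa=0$. Part (b) shows that on such networks a logarithmic ratio becomes achievable once an error of the order of one cascade is allowed.

*Proof.* Let $K_{\max}\ge B$ be the cost bound in (a). There are at most $(2n(\ell+1)+1)^{K_{\max}}$ campaigns of cost at most $K_{\max}$. A polynomial number $N$ of sampled live graphs therefore estimates the vote totals of all these campaigns, and all influences $\sigma_s$, within 1.

Treat each pair of a voter and a sampled graph as a voter of weight $1/N$. The total weight is $n$, and the largest weight $\hat\sigma$ reached by a node is at most $2\sigma$. By (1) and Lemma 1, it suffices to prove both claims in this weighted deterministic instance, without the term $n\sqrt\kappa$.

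For each nonempty $U\subseteq O$, let
$$\rho_v(U)=\max_{c\in C}\pi_v(c)-\max_{c\in C\setminus U}\pi_v(c).$$
For $y\in\mathbb N^V$, let $w_U(y)$ be the weight of the voters with $\rho_v(U)\le y(R_v)$. Define
$$T(y)=\max_U\frac{n-w_U(y)}{|U|},\qquad\operatorname{val}(y)=w_O(y)-T(y).$$
Then $\operatorname{val}(0)=\mathsf{MoV}_0$. As a function of the vector $(w_U)_U$, $\operatorname{val}$ is nondecreasing, concave, and 2-Lipschitz in the maximum norm.

Let $y^*_s=\|m^*_s\|_1$. A voter who votes outside $U$ under $M^*$ is counted in $w_U(y^*)$. So $c_0$ receives at most $w_O(y^*)$ votes, and some opponent receives at least $T(y^*)$. Thus $\operatorname{val}(y^*)$ is at least the margin of $M^*$.

**From $y$ to a campaign.** Let $K=\|y\|_1$. We construct a campaign of cost at most $(\ell^2+1)K$ and margin at least $\operatorname{val}(y)-\hat\sigma$. We may assume $K\ge1$.

Each node $s$ first sends $y_s$ positive articles on $c_0$. This gives $c_0$ at least $w_O(y)$ votes, and attacks on opponents cannot take them away. Next, form a cyclic list of length $K$ in which each $s$ occurs $y_s$ times, and set all $q_c=0$. While some opponent $c$ has more than $T(y)+\hat\sigma$ votes, increase $q_c$ by one and send a negative article on $c$ from position $q_c$ of the list. Every opponent with $q_c>0$ then always has more than $T(y)$ votes.

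Suppose that some $q_c$ reaches $\ell K$. When $0$ and the $\ell$ prices are sorted, two consecutive values differ by at least $K$. Let $U$ be the set of opponents above this gap.

Any $K$ consecutive positions contain the whole list. So, for every voter $v$, the campaign favors each candidate outside $U$ over each candidate in $U$ by at least $y(R_v)$ articles. All voters counted in $w_U(y)$ therefore vote outside $U$. Hence $U$ holds at most $|U|\,T(y)$ votes, a contradiction. The process thus stops with all $q_c<\ell K$, as required.

**Choosing $y$.** Fix $U$ and an integer $J\ge0$. For $0\le j\le J$, an *item* $(s,j)$ costs $2^j$ and covers the voters with $s\in R_v$ and $1\le\rho_v(U)\le2^j$. Buying it adds $2^j$ to $y_s$. We repeatedly buy an item that maximizes the newly covered weight per unit of cost.

Call $v$ a *target* if $1\le\rho_v(U)\le\min\{y^*(R_v),2^J\}$, and let $D$ be the weight of the targets. Give item $(s,j)$ the multiplier $2y^*_s/2^j$. The total multiplied cost is at most $2B(J+1)$. A target with $2^{j-1}<\rho_v(U)\le2^j$ is covered by items whose multipliers sum to at least 1.

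Consequently, when the covered weight is $D'<D$, some item has ratio at least $(D-D')/(2B(J+1))$. After we have spent $K'$,
$$w_U(y)-w_U(0)\ge\Big(1-e^{-K'/(2B(J+1))}\Big)D.\tag{6}$$
We run this procedure separately for each $U$ and add up the resulting vectors.

For (a), take $J=\lceil\log_2B\rceil$ and stop once $K'\ge2B(J+1)\ln n$. Then (6) gives $w_U(y)\ge w_U(y^*)-1$ for all $U$. Hence $\operatorname{val}(y)\ge\operatorname{val}(y^*)-2$.

For (b), let $B'=B/(2^\ell(\ell^2+1))$. If $B'<2$, then $\mathrm{OPT}(B)-\mathsf{MoV}_0\le2B\sigma=O(\sigma)$, and the empty campaign suffices. Otherwise, take the largest $J$ with $2^J\le B'/2$, and stop once $K'\ge B'/2$. Each $U$ costs at most $B'$, so the final campaign costs at most $B$.

The voters with $y^*(R_v)>2^J$ weigh at most $B\hat\sigma/2^J=O(\sigma)$. By (6), there is $\lambda=\Omega(1/\log(2B))$, with $\lambda\le1$, such that
$$w_U(y)\ge(1-\lambda)w_U(0)+\lambda w_U(y^*)-O(\sigma)\qquad\text{for all }U.$$
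The properties of $\operatorname{val}$ now give $\operatorname{val}(y)-\operatorname{val}(0)\ge\lambda(\operatorname{val}(y^*)-\operatorname{val}(0))-O(\sigma)$. ∎

## 5. Seeding Complexity in Variants of the Model

### 5.1. Polls

Suppose that articles are released in rounds over the same live graph. Before round $t=0,1,\dots$, the manipulator learns the name $c^t$ of the leading opponent. She knows neither the live graph nor the scores.

Let $k=\lceil\alpha B/2\rceil$. She draws $\tau$ uniformly from $\{0,\dots,k-1\}$ and plays $\tau$ rounds. In round $t$, a fresh seed drawn from $x$ sends one positive article on $c_0$ and one negative article on $c^t$. The total cost is at most $\alpha B$.

Let $\psi$ be the expected fraction of voters who would change their vote if, at the end, everybody received the pair of articles of round $\tau$.

**Theorem 5.** *On every network and for any number of candidates, this strategy satisfies*
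$$\mathbb E\,\mathsf{MoV}\ge\mathrm{OPT}(B)-2n/\alpha-2\psi n-3,$$
*where $\mathrm{OPT}(B)$ is the optimum without polls.*

*Proof.* Let the process run for $k$ rounds. Fix $H$ and $v$, and let $d_v$ be her vote under $M^*$. Let $z_t$ be her score vector before round $t$, and put $D_t=\max_cz_t(c)-z_t(d_v)$. Then $D_t\ge0$ and $D_0\le b_v$.

Let $u_t\in\mathbb Z^C$ be the message of round $t$, and let $c'_{v,t}$ maximize $z_t+u_t$. Given the past, the message reaches $v$ with probability $a_v$. If it does, then
$$D_{t+1}\le D_t+u_t(c'_{v,t})-u_t(d_v).$$
Otherwise $D_{t+1}=D_t$. It follows that
$$\sum_{t<k}\mathbb E\big[u_t(d_v)-u_t(c'_{v,t})\mid H\big]\le b_v/a_v .$$

Now sum over $v$. We have $\sum_vu_t(d_v)\ge\mathsf{MoV}(M^*,H)$. The sum $\sum_vu_t(c'_{v,t})$ is at most the margin before round $t$ plus twice the number of voters whom $u_t$ would swing. Dividing by $k$ and applying (2) bounds the loss by $\Delta+2\psi n$. One more vote accounts for a failure in computing $x$. ∎

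The quantity $\psi$ is small when preferences are diverse. Suppose that the voters' score vectors are drawn independently, and that each difference $\pi_v(c)-\pi_v(c')$ with $c\ne c'$ takes any given value with probability at most $\varphi$.

Fix $H$, $\tau$, the seeds and the poll answers. A voter can be swung only if one of at most $\ell^2$ score differences takes one of five values. There are at most $\ell^k$ sequences of poll answers. Hoeffding's inequality, applied to the maximum over these sequences, gives
$$\mathbb E\,\psi\le5\ell^2\varphi+\sqrt{k\ln\ell/(2n)} .$$
For fixed $\ell$, a budget $o(n)$ and $\varphi=o(1)$, the expected loss is thus $2n/\alpha+o(n)$ even with dominant cascades.

### 5.2. Scoring Rules

Suppose that a voter gives $w_j$ points to the candidate in position $j$, where $1=w_1\ge\dots\ge w_{\ell+1}=0$. Margins are now measured in points. Let $\bar w=\sum_jw_j$.

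**Theorem 6.** *Theorem 3 holds for every such rule, with the same term $2n/\alpha$ and with error $O(n\sqrt{\bar w\eta})$.*

*Proof.* The rule is a convex combination of $j$-approval rules, and (4) is linear in the points. It therefore suffices to prove (4) for $j$-approval.

Fix $H$ and $v$. Let $S$ and $S^*$ be her top $j$ candidates under $M(q)$ and $M^*$, respectively. For $d\in S^*$, let $W_d$ be the length of the shortest interval that starts just after $q_d$ and contains $|\mu(d)|$ hits. For $c\notin S^*$, let $W_c$ be the length of the shortest interval that ends at $q_c$ and contains $|\mu(c)|$ hits.

Match $S\setminus S^*$ with $S^*\setminus S$. Consider a matched pair $(c,d)$ with $q_c>q_d$. As in (3), the interval $(q_d,q_c]$ contains fewer than $|\mu(c)|+|\mu(d)|$ hits, so $q_c-q_d\le W_c+W_d$. Therefore
$$\sum_{c\in S}q_c-\sum_{d\in S^*}q_d\le\sum_{c\in C}W_c .$$
Given $H$, the right side has mean $\|\mu\|_1/a_v\le b_v/a_v$. This proves (4), and hence Lemma 3.

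A negative article on $c$ still costs $c$ at most $\sigma$ expected points, and it costs the other candidates nothing. The total number of points is $\bar wn$, so Lemma 4 holds with $\sqrt{2\sigma\bar wn}$ in place of $\sqrt{2\sigma n}$. Finally, inner products of ballots lie in $[0,\bar w]$, which multiplies the bounds of Lemmas 1 and 5 by $\bar w$. ∎

### 5.3. Threshold Dynamics

The algorithmic proofs use only two properties of $H$: it can be sampled efficiently, and different nodes choose their incoming live edges independently. They therefore apply when messages travel over the live graph of the linear threshold model [8]. In that case a node is uncertain if its set of incoming live edges is random.

## 6. Conclusions and Future Work

On networks without dominant cascades, a manipulator who overspends by a constant factor $\alpha$ loses at most $(2/\alpha+o(1))n$ votes by being computationally bounded, and this is tight unless NP = RP. The bound does not depend on the number of candidates or on how reluctant the voters are. On deterministic networks with a fixed number of candidates, the loss that survives a polylogarithmic budget factor is of the order of one cascade.

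Some questions remain open. We do not know whether $\sigma=o(n)$ suffices for Theorem 3 on stochastic networks, where we also require $\kappa\to0$. The algorithm of Theorem 4 is exponential in the number of candidates. Finally, our results concern seeding only, and it would be interesting to find the corresponding trade-offs for edge removal and edge addition.

## Appendix A. Omitted Proofs

**Proof of Lemma 1.** Let $Y_v\in\mathbb R^C$ be the unit vector of the vote of $v$. It is a function of $R_v$.

The event $R_v=A$ depends only on the edges whose head lies in $A$. Call a pair $(A,A')$ *good* if $A\cap A'$ contains no uncertain node. For a good pair, the events $R_u=A$ and $R_v=A'$ are independent.

Let $R'_v$ be computed in an independent copy of $H$. The laws of $(R_u,R_v)$ and $(R_u,R'_v)$ agree on every good pair. Their total variation distance is therefore at most the probability $\kappa_{uv}$ that $(R_u,R'_v)$ is not good. Since $\langle Y_u,Y_v\rangle\in[0,1]$,
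$$\mathbb E\langle Y_u,Y_v\rangle-\langle\mathbb EY_u,\mathbb EY_v\rangle\le\kappa_{uv}.$$
Summing over all $u$ and $v$ proves the lemma, because $\sum_{u,v}\kappa_{uv}=\kappa n^2$. ∎

**Proof of Lemma 2.** Let $\gamma=1/n$, $\xi=\gamma/(3n)$ and $h=\gamma\xi^2/8$. We maintain a distribution $z$ on $V$, initially uniform. Define
$$\Phi(z)=\mathbb E\ln(z(R)+\xi),\qquad g_s(z)=\mathbb E\,\frac{\mathbf 1[s\in R]}{z(R)+\xi}.$$

Estimate every $g_s(z)$ within $\gamma/8$. If the estimate for some $s$ exceeds $1+3\gamma/8$, replace $z$ by $(1-h)z+he_s$, where $e_s$ is the point mass at $s$, and repeat.

This step multiplies $z(R)+\xi$ by $1+hZ$, where
$$Z=\frac{\mathbf 1[s\in R]-z(R)}{z(R)+\xi}\in[-1,1/\xi],\qquad\mathbb EZ\ge g_s(z)-1\ge\gamma/4 .$$
Since $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, the step increases $\Phi$ by at least $h\gamma/4-h^2/\xi^2=\gamma^2\xi^2/64$. As $\ln\xi\le\Phi\le\ln2$, the procedure stops after polynomially many steps.

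At that point $g_s(z)\le1+\gamma/2$ for all $s$. Return $x_s=(z_s+\xi)/(1+n\xi)$. The set $R$ is nonempty, so $x(R)\ge(z(R)+\xi)/(1+\gamma/3)$. The expectation in the lemma is therefore at most $(1+\gamma/2)(1+\gamma/3)\le1+\gamma$. ∎

**Proof of Lemma 5.** Renumber the seeds used by $M(q)$ as $s_1,\dots,s_K$. We work in the space of $\mathbb R^C$-valued functions of these seeds, with the $L^2$ inner product induced by $x$.

For a nonempty $A\subseteq V$, let $P^i_A$ average a function over $s_i$ conditionally on $\mathbf 1[s_i\in A]$, with the other seeds fixed. These operators are commuting orthogonal projections. Let $P_A=\prod_iP_A^i$.

We first claim that, if $h$ has mean zero over $s_i$ for every value of the other seeds, then
$$\mathbb E_R\|P^i_Rh\|^2\le\frac{2\sigma}n\|h\|^2.\tag{7}$$
It suffices to treat a scalar function of a single seed. Let $a=x(R)$ and $\nu=\sum_{s\in R}x_sh(s)$. If $a=1$, the projection is zero. Otherwise,
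$$\|P_R^ih\|^2=\frac{\nu^2}a+\frac{\nu^2}{1-a}=\frac{\nu^2}{a(1-a)} .$$
By Cauchy–Schwarz, $\nu^2/a\le\sum_{s\in R}x_sh(s)^2$. Moreover, $\nu^2/(1-a)=a\|P^i_Rh\|^2\le x(R)\|h\|^2$. Since $\Pr[s\in R]\le\sigma/n$, each of these two bounds has expectation at most $(\sigma/n)\|h\|^2$. This proves (7).

Let $g=f(M(q))/n$ and $u=g-\mathbb Eg$. Write $u=\sum_ih_i$ as a sum of martingale differences, so that $h_i$ depends only on $s_1,\dots,s_i$ and has mean zero over $s_i$. The function $P_Rh_i$ has the same two properties. Hence the functions $P_Rh_i$ are mutually orthogonal, and (7) gives
$$\mathbb E_R\|P_Ru\|^2=\sum_i\mathbb E_R\|P_Rh_i\|^2\le\sum_i\mathbb E_R\|P^i_Rh_i\|^2\le\frac{2\sigma}n\|u\|^2 .$$

Finally, $g=\mathbb E_{v,H}Y_{v,H}$, where $v$ is uniform and $Y_{v,H}$ is the unit vector of her vote. This vector depends on the seeds only through the indicators $\mathbf 1[s_i\in R_v]$, so $P_{R_v}Y_{v,H}=Y_{v,H}$. Therefore
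$$\|u\|^2=\langle g,u\rangle=\mathbb E_{v,H}\langle Y_{v,H},P_{R_v}u\rangle\le\mathbb E_R\|P_Ru\|\le\sqrt{2\sigma/n}\,\|u\| .$$
Thus $\|u\|^2\le2\sigma/n$, and multiplying by $n^2$ completes the proof. ∎
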